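# Timely Offloading with a Local Queue: A Lower Bound and the Near-Optimality of Age Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that must process every status update can queue it locally or pay to send it to a mobile edge cloud (MEC). Sathyavageeswaran, Yates, Sarwate and Mandayam formulated this system and analyzed its queue-free case, where their simulations favor a service threshold over an age threshold. We study the system with its queue, assuming Bernoulli arrivals, i.i.d. service times of finite variance, a one-slot MEC and no discarding. We prove a lower bound on the age of information of every causal policy in terms of its MEC usage. Every constant age threshold meets this bound within an additive constant, which depends only on bounds on the arrival probability and the second moment of service. At critical load this gives the exact asymptotic tradeoff for rare offloading, and service thresholds miss it by a factor of at least two. Slightly above critical load, their loss is unbounded over the family of geometric servers.

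## I. Introduction

Monitoring applications often run a machine learning model on a stream of inputs that the device does not control. If every output must be produced, a slow processor builds a backlog and its outputs become stale. Offloading an input then helps twice: it delivers a fresh output, and it keeps work out of the local queue. We ask how much of these two benefits a scheduler can collect at once.

Sathyavageeswaran et al. [1] describe a system with a first-in-first-out (FIFO) local queue and a one-slot MEC. They analyze the case of a generate-at-will source, in which no queue forms. They prove that an age threshold depending on the elapsed service time is optimal. In their simulations a plain service threshold is nearly optimal, and a constant age threshold does worse.

The closest later work we know is by Akar and Telek [2]. They compute the age distribution of an age threshold policy with Poisson arrivals and one overwriting buffer, and optimize within that class of policies. Tang et al. [3] optimize a fixed offloading ratio in a queueing model. Liu et al. [4] prove that a threshold is optimal for an age/cost problem with Bernoulli requests and no processing queue. Queue-length thresholds for heterogeneous servers are classical when the objective is delay [5]. We know of no earlier matching bounds over all policies for the queued system of [1].

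For Bernoulli arrivals and i.i.d. service times of finite variance, we prove three results.

1. Every causal policy with MEC frequency $\bar p$ has average age at least an explicit function $L(\bar p)$ (Theorem 2).
2. Every constant age threshold has average age at most $L(\bar p)+C$ (Theorem 3). Given bounds on the arrival probability and the second moment of service, $C$ is uniform in the threshold and the load, including overload.
3. The ranking of the two heuristics in [1] reverses near critical load when offloading is rare. At critical load, service thresholds asymptotically lose a factor of at least two. Just above it they have no constant-factor guarantee, even for geometric service (Corollaries 2 and 3).

At a fixed load below one the ages are bounded, so the additive guarantee is informative mainly near and above critical load. We make no claim about the generate-at-will case.

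## II. System Model and Problem Formulation

**Notation.** Write $y^+=\max(y,0)$ and $\langle f\rangle=N^{-1}\sum_{n<N}f_n$. Statements about such averages hold almost surely as $N\to\infty$, with all other parameters fixed. Convolution of sequences is denoted by $*$.

### A. Source and scheduler

An update arrives at the start of slot $n\ge0$ if $x_n=1$. The $x_n$ are i.i.d. Bernoulli with mean $q\in(0,1)$. The update needs $S_n$ slots of local service. The $S_n$ are independent of the arrivals and are i.i.d. copies of a positive integer variable $S$ with $\mathbb E S^2<\infty$. Put
$$b=\mathbb ES,\qquad \rho=qb,\qquad \delta=q-\frac1b,\qquad \kappa=\frac{\mathbb E[S(S-1)]}{2b^2},\qquad \xi_n=x_nS_n .$$
The load is $\rho$, and *critical load* means $\rho=1$. The geometric server of [1] has $b=1/\mu$ and $\kappa=1-\mu$.

Let $\mathcal F_n$ be generated by $(x_k,S_k)_{k<n}$ and the scheduler's independent randomness. A *policy* chooses an $\mathcal F_n$-measurable $\alpha_n\in\{0,1\}$, and offloads when $u_n=\alpha_nx_n=1$. Thus it may know the service requirements of all earlier updates, but not that of the current one. Updates that are not offloaded join the FIFO queue and are never discarded.

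The local workload satisfies $V_0=0$ and
$$V_{n+1}=V_n+(1-\alpha_n)\xi_n-1+I_n,\tag{1}$$
where $I_n=\mathbf 1\{V_n+(1-\alpha_n)\xi_n=0\}$ marks an idle slot. An update from slot $n$ is delivered at time $n+1$ if offloaded, and at time $n+V_n+S_n$ otherwise.

We often use the following *averaging principle*. If $f_n$ is $\mathcal F_{n+h}$-measurable for a fixed $h\ge1$ and $\sup_n\mathbb Ef_n^2<\infty$, then replacing $f_n$ by $\mathbb E[f_n\mid\mathcal F_n]$ changes $\langle f\rangle$ by $o(1)$. This is the martingale strong law applied to each residue class modulo $h$.

### B. Problem formulation

The age $A_n$ is $n$ minus the latest generation time among updates delivered by time $n$, with $A_0=1$. Following [1], the average age and the MEC frequency are
$$\Delta=\limsup\,\langle A\rangle+\tfrac12,\qquad \bar p=\limsup\,\langle u\rangle .$$
Let $\Delta^*(p)$ be the infimum of the numbers $d$ for which some policy has $\bar p\le p$ and $\Delta\le d$ almost surely.

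Let $s+Y_s$ be the first time at which an update generated in slot $s$ or later is delivered. For $k\ge1$ and $n\ge k-1$,
$$A_n\ge k\iff Y_{n-k+1}\ge k.\tag{2}$$
Summing over $k\le t$ gives, for each positive integer $t$,
$$\langle\min(A,t)\rangle=\langle\min(Y,t)\rangle+o(1).\tag{3}$$

### C. The local workload

Let $c_j=q\,\mathbb P(S>j)$ for $j\ge0$, so that $c_0=q$ and $\sum_jc_j=\rho$. Define $w$ by the triangular system
$$w_k=\mathbf 1\{k=0\}+\sum_{j=0}^kc_jw_{k-j},\qquad k\ge0.\tag{4}$$
For integers $t$, and for $p\ge0$, put
$$\Psi(t)=\sum_{0\le j<t}w_j,\qquad \Phi(t)=\sum_{j\ge0}w_j(t-j)^+,\qquad \iota(p)=(1-\rho+bp)^+=b(p-\delta)^+ .$$
Let $\pi(k)=\langle\mathbf 1\{V=k\}\rangle$.

**Lemma 1.** *Every policy satisfies the following.*

*(a) $\limsup\langle I\rangle\le\iota(\bar p)$. If $\langle u\rangle$ converges, then $\langle I\rangle\to\iota(\bar p)$.*

*(b) $\pi(k)\le w_k\langle I\rangle+o(1)$ for each $k\ge0$.*

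*(c) For an integer $T\ge0$ and $D_n=T-V_n$,*
$$\Phi(T)\langle I\rangle-\tfrac1q\langle u\,\Phi(D)\rangle-o(1)\ \le\ \langle D^+\rangle\ \le\ \Phi(T)\langle I\rangle+o(1).$$

The proof, in Appendix B, uses the level crossing method of Brill and Posner [6].

## III. Heuristic Policies

We first carry the heuristics of [1] over to the queued system.

### A. Local server only and MEC only

Offloading everything gives $\bar p=q$ and $\Delta=1/q+1/2$. Offloading nothing gives $\Delta=\infty$ when $\rho\ge1$, as Theorem 2 will show.

### B. Service threshold policy

Let $z_n$ be the service received before slot $n$ by the head-of-line update, with $z_n=0$ if there is none. The service threshold policy offloads an arrival when $z_n\ge z^*$, where $z^*\ge1$.

We treat a larger class. A *service-based policy* never offloads when $z_n=0$. Otherwise it offloads with a probability that is a fixed function of $z_n$ and of the number of offloads since the current service began. Let $O$ be the number of offloads during one local service. When $\mathbb EO>0$, put
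$$r=\mathbb P(O\ge1)/\mathbb EO\le1.$$
A small $r$ means that offloads come in clusters.

**Theorem 1.** *Fix a service distribution with $b>1$. Along any sequence of arrival probabilities and service-based policies with $q\to1/b$ and $0<\bar p\to0$,*
$$\Delta\ge(1-o(1))\,\frac{\kappa}{(\bar p-\delta)^++r\kappa\bar p}.\tag{5}$$

The proof is in Appendix A.

### C. Age threshold policy

For an integer $T\ge0$, the age threshold policy sets $\alpha_n=\mathbf 1\{A_n>T\}$. This corresponds to $a^*=T+1$ in [1]. Its offloads are at least $T+1$ slots apart. Denote its average age by $\Delta_T$. Call time $n$ a *restart* if $V_n=0$ and $A_n=1$.

**Lemma 2.** *Under this policy, $\langle u\rangle$ converges to a constant $p_T\le1/(T+1)$. If $\rho\le1$, the time between restarts has finite mean.*

The proof is in Appendix B.

## IV. Lower Bound and Near-Optimality of Age Thresholds

### A. A lower bound for all policies

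For integers $T\ge0$ define
$$L_T(p)=T+\frac32-\frac{T(T+1)}2\,p-\Phi(T)\,\iota(p),\qquad L(p)=\sup_{T\ge0}L_T(p).$$
The first subtracted term bounds the benefit of fresh MEC outputs. The second bounds the benefit of a short local queue.

**Theorem 2.** *Every policy in the model of Section II satisfies $\Delta\ge L(\bar p)$ almost surely.*

*Proof.* Fix $T$ and put $D_s=T-V_s$. Let $s+R_s$ be the delivery time of the first offload in slot $s$ or later, with $R_s=\infty$ if there is none. Put $h_s=(T+1-R_s)^+$.

A local update generated in slot $s$ or later waits behind the work $V_s$. Hence $Y_s\ge\min(V_s+1,R_s)$, and
$$\min(Y_s,T+1)\ge T+1-D_s^+-h_s .$$
Each offload contributes at most $1+\dots+T$ to $\sum_sh_s$. So $\limsup\langle h\rangle\le\bar p\,T(T+1)/2$. Lemma 1 gives $\limsup\langle D^+\rangle\le\Phi(T)\iota(\bar p)$. By (3), $\liminf\langle A\rangle+\frac12\ge L_T(\bar p)$. Take the supremum over the countably many $T$. ∎

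### B. Age thresholds attain the bound

Theorem 2 adds the two benefits as if they never overlapped. An age threshold nearly achieves this, because it rarely offloads when the workload is well below $T$.

**Theorem 3.** *Suppose $\eta\le q\le1-\eta$ for some $\eta>0$, and $\mathbb ES^2\le K$. There is a constant $C$, depending only on $\eta$ and $K$, such that for every $T\ge0$,*
$$\Delta_T\le L_T(p_T)+C.$$
*Consequently, every policy with $\bar p\le p_T$ has $\Delta\ge\Delta_T-C$.*

From now on, $C$ denotes constants depending only on $\eta$ and $K$. For an offload in slot $n$, call $\{n-T,\dots,n\}$ its *window*. We have $n\ge T$ because $A_n\le n+1$, and distinct windows are disjoint. Put
$$H_n=\sum_{s=n-T}^nD_s^++\frac1q\Phi(D_n).$$
The main estimate is the following lemma, proved in Appendix C.

**Lemma 3.** *Under the hypotheses of Theorem 3, every age threshold $T\ge1$ satisfies $\limsup\langle uH\rangle\le C$.*

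*Proof of Theorem 3.* The case $T=0$ is the MEC-only policy, so let $T\ge1$.

Suppose $A_n=T+1+k$ with $k\ge1$. The age exceeded $T$ in each of the preceding $k$ slots. An arrival in any of them would have been offloaded, giving $A_n\le k$. So these slots had no arrivals, and
$$\limsup\langle(A-T-1)^+\rangle\le(1-q)/q.\tag{6}$$

Let $s+G_s$ be the first arrival slot at or after $s$, and put $\Gamma_s=G_s+S_{s+G_s}\ge1$. This sequence is stationary and ergodic, and $\mathbb E\Gamma_s^2\le C$. Whichever way that arrival is routed, it is delivered by time $s+V_s+\Gamma_s$. Thus
$$Y_s\le\min(V_s+\Gamma_s,R_s).\tag{7}$$
It follows that
$$\begin{aligned}\min(Y_s,T+1)&\le T+\Gamma_s-\max(D_s^+,h_s)\\&=T+\Gamma_s-D_s^+-h_s+\min(D_s^+,h_s).\end{aligned}$$

The sequence $h$ vanishes outside the windows and sums to exactly $T(T+1)/2$ on each window. Average the last display, and apply (3), (6), Lemma 2 and Lemma 1(a),(c). This gives
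$$\Delta_T\le L_T(p_T)+C+\limsup\langle uH\rangle .$$
Lemma 3 proves the first claim. The second follows from Theorem 2, since $L_T$ is nonincreasing. ∎

In particular, letting the threshold depend on $z_n$ as in [1], or on the entire queue, gains at most $C$ at the same MEC frequency.

**Corollary 1.** *If in addition $\rho\le1$, then $L(p)\le\Delta^*(p)\le L(p)+C$ for all $p\in(0,q]$.*

*Proof.* The lower bound is Theorem 2. Since $p_0=q$ and $p_T\to0$, some $T$ satisfies $p_{T+1}<p\le p_T$. At each restart, choose independently between thresholds $T$ and $T+1$. By Lemma 2 and the renewal-reward theorem, this achieves every convex combination of $(p_T,\Delta_T)$ and $(p_{T+1},\Delta_{T+1})$. Now $L_{T+1}\le L_T+1$, and $L_T$ is affine when $\rho\le1$. By Theorem 3, the combination with frequency $p$ has age at most $L_T(p)+C+1$. ∎

### C. Comparison of the policies

**Corollary 2.** *Fix a system with $\rho=1$. As $p\to0$,*
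$$\Delta^*(p)=(1+o(1))\,\frac{\kappa}{2(1+\kappa)\,p}.\tag{8}$$
*If $\mathbb ES^3<\infty$, the additive error in (8) is $O(1)$. Service-based policies have $\Delta\ge(2-o(1))\Delta^*(\bar p)$ as $\bar p\to0$.*

*Proof.* Here $c$ is a probability distribution with $c_1>0$ and mean $b\kappa$, and $w$ is its renewal sequence. The renewal theorem [7] states that $w_j\to1/(b\kappa)$. Therefore
$$\frac{T(T+1)}2+b\Phi(T)=(1+o(1))\,\frac{1+\kappa}{2\kappa}\,T^2\qquad(T\to\infty).$$
Maximizing $L_T(p)$ over $T$ and applying Corollary 1 gives (8).

If $\mathbb ES^3<\infty$, then $c$ has finite variance, and the refined renewal theorem [7] states that $\Psi(t)=t/(b\kappa)+O(1)$. The additive error in the last display is then $O(T)$, which changes the maximum by $O(1)$.

The last claim follows from (5) with $\delta=0$ and $r\le1$. ∎

With a price $\lambda\to\infty$ per offload, (8) gives
$$\inf_p\{\Delta^*(p)+\lambda p\}\sim\sqrt{2\lambda\kappa/(1+\kappa)}.$$

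For geometric service with $q=\mu$, the loss of the plain service threshold is larger than two. Given $S>z^*$, the variable $O$ counts arrivals in a geometric number of slots. It has conditional mean $1$ and is positive with conditional probability $1/(2-\mu)$. So $r=1/(2-\mu)$, and the asymptotic loss is at least $2(2-\mu)^2/(3-2\mu)$. This exceeds $2.65$ at the rate $\mu=0.01$ simulated in [1].

The next example shows that there is no uniform bound on the loss.

**Corollary 3.** *Let service be geometric with $\kappa=1-\mu\in(0,1/10]$, and let $q=\mu+\delta$. For every sufficiently small $\delta>0$ there is a $T$ such that every service-based policy with $\bar p\le p_T$ satisfies*
$$\frac{\Delta}{\Delta_T}\ge\frac1{5\kappa\ln(1/\kappa)}.$$
*The right side tends to infinity as $\mu\to1$.*

*Proof.* Fix $\kappa$ and let $\delta\downarrow0$. Put $y=2\ln(1/\kappa)$ and $T=\lceil y\kappa/\delta\rceil$. Solving (4) gives
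$$w_j=\mathbf 1\{j=0\}+\frac q{1-q}\Big(\frac\kappa{\kappa-\delta}\Big)^j.$$
A Riemann sum then gives $b\Phi(T)\sim\kappa(e^y-1-y)/\delta^2$.

Theorem 3 applies with a constant independent of $\delta$, so
$$0\le\Delta_T\le T+C-b\Phi(T)(p_T-\delta)^+ .$$
Hence $\Delta_T\le(1+o(1))y\kappa/\delta$ and
$$(p_T-\delta)^+\le(1+o(1))\,\frac{\delta y}{e^y-1-y}.$$
The inequality $y/(e^y-1-y)<\kappa$ is equivalent to $(1+\kappa)y+\kappa<1/\kappa$, which holds for $\kappa\le1/10$. Thus $p_T\le(1+\kappa)\delta$ for small $\delta$.

By (5), a service-based policy with $0<\bar p\le p_T$ has $\Delta\ge(1-o(1))/((2+\kappa)\delta)$. This is uniform over such policies, because (5) holds along every sequence. If $\bar p=0$, then $\Delta=\infty$ by Theorem 2. Divide by $\Delta_T$ and use $2(2+\kappa)<5$. ∎

## V. Conclusions and Future Work

With Bernoulli arrivals, finite service variance and no discarding, no causal scheduler improves on a constant age threshold by more than an additive constant at the same MEC frequency. The threshold needs no knowledge of the backlog. The good performance of service thresholds observed in [1] does not extend to the queued system near critical load.

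We have not optimized the constant. Other open directions are correlated arrivals and a scheduler that may discard updates at a second price.

## Appendix

### A. Service threshold age analysis

We prove Theorem 1 using the classical embedded chain and Pollaczek–Khinchine calculation.

**The embedded chain.** Let the $i$th local update start service in slot $t_i$ and need $\sigma_i$ slots. Of the arrivals in slots $t_i+1,\dots,t_i+\sigma_i$, let $J_i$ be kept and $O_i$ be offloaded.

The policy does not inspect waiting updates, so we may draw each service time when its service starts. The triples $(\sigma_i,J_i,O_i)$ are then i.i.d. Given $\sigma_i$, the sum $J_i+O_i$ is binomial with parameters $\sigma_i$ and $q$.

Let $Q_i$ be the number of updates waiting behind update $i$ after routing in slot $t_i$. Then
$$Q_{i+1}=(Q_i+J_i-1)^+ .$$
A long-run fraction $\theta=(1-\mathbb EJ)^+$ of the indices have $Q_i+J_i=0$. Each of these is followed by an idle period of mean $1/q$. Hence $t_i/i\to\ell=b+\theta/q$, the average $\langle u\rangle$ converges, and by Lemma 1(a),
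$$\bar p=\mathbb EO/\ell,\qquad \theta/(q\ell)=\iota(\bar p).\tag{9}$$

Define
$$\omega=\mathbb P(O\ge1),\qquad \beta=\mathbb E[\sigma\mathbf 1\{O=0\}],\qquad \kappa'=\frac{\mathbb E[(1-\omega)^J-1+\omega J]}{\omega^2}.$$
In the limit of the theorem, (9) gives $\mathbb EO\to0$, $\theta\to0$ and $\ell\to b$. Thus $\omega\to0$ and $\beta\to b$.

Also $J$ converges in law to a binomial variable with parameters $S$ and $1/b$. The integrand in $\kappa'$ lies between $0$ and $\binom J2\le\sigma^2$, and tends to $\binom J2$ for fixed $J$. Uniform integrability gives $\kappa'\to\kappa>0$.

If $\theta>0$, the empirical distribution of the $Q_i$ converges to the stationary law. The recursion shows that a variable $Q$ with this law satisfies
$$\mathbb Ev^Q=\frac{\theta(1-v)}{\mathbb Ev^J-v},\qquad 0<v<1.$$
If $\theta=0$, the chain is null recurrent or transient. Every state then has zero frequency, and we set $Q=\infty$. In both cases,
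$$\mathbb E\sum_{k=1}^Q(1-\omega)^{k-1}=\frac{\kappa'}{\theta+\omega\kappa'}.\tag{10}$$

**The age.** Put
$$W_i=\sum_{k=1}^{Q_i}\sigma_{i+k}\mathbf 1\{O_i=O_{i+1}=\dots=O_{i+k}=0\}.$$
No offload occurs in slots $t_i+1,\dots,t_i+\sigma_i+W_i$ when $W_i>0$. A local update generated after slot $t_i$ waits behind all the updates counted in $W_i$. Hence $Y_s\ge W_i$ for the $\sigma_i$ slots with $t_i<s\le t_i+\sigma_i$. These sets of slots are disjoint.

For fixed $t$, the variable $\sigma_i\min(W_i,t)$ depends only on $\min(Q_i,t)$ and the triples with indices $i,\dots,i+t$. Apply (3) and the averaging principle in the index $i$, and then let $t\to\infty$ by monotone convergence. Independence of the triples and (10) give
$$\Delta\ge\frac{\beta^2}{\ell}\cdot\frac{\kappa'}{\theta+\omega\kappa'}.\tag{11}$$
By (9), $\theta=(1+o(1))\,b(\bar p-\delta)^+$ and $\omega=(1+o(1))\,rb\bar p$. Substituting proves (5). ∎

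*Remark.* The service threshold in [1] also aborts the local update and pulls a fresh one. Allowing this does not remove the factor two for geometric service with $q=\mu$. The derivation of (11) applies with $\sigma=\min(S,z^*+1)$, $O=\mathbf 1\{S>z^*\}$ and $J$ binomial with parameters $\sigma,q$. Then $\ell=b$, $\bar p=\omega/b$ and $\theta=(1-\mu)\omega\le\omega$. So $\Delta\ge(1-o(1))\kappa/((1+\kappa)\bar p)$ as $z^*\to\infty$.

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The reflected recursion (1) gives
$$\sum_{n<N}I_n=\max_{0\le M\le N}\sum_{n<M}(1-\xi_n+u_nS_n).$$
By averaging, the inner sum is $(1-\rho)M+b\sum_{n<M}u_n+o(M)$. This proves (a).

Let $V_n'=V_n+(1-\alpha_n)\xi_n$. For $k\ge0$,
$$\begin{aligned}\mathbf 1\{V_n=k\}={}&I_n\mathbf 1\{k=0\}+\mathbf 1\{V_n\le k<V_n'\}\\&+\mathbf 1\{V_{n+1}<k\}-\mathbf 1\{V_n<k\}.\end{aligned}$$
The last two terms telescope. Put $\nu(k)=\langle\alpha\mathbf 1\{V=k\}\rangle$. Averaging gives
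$$\pi(k)=\langle I\rangle\mathbf 1\{k=0\}+\big(c*(\pi-\nu)\big)(k)+o(1).$$
Solving this triangular system by (4),
$$\pi(k)=\langle I\rangle w_k-\sum_{j\le k}\nu(j)\big(w_{k-j}-\mathbf 1\{j=k\}\big)+o(1).$$
The subtracted terms are nonnegative because $w_0\ge1$. This proves (b).

Multiply by $(T-k)^+$ and sum over $k$ to get
$$\langle D^+\rangle=\Phi(T)\langle I\rangle-\big\langle\alpha\,(\Phi(D)-D^+)\big\rangle+o(1).$$
Now $0\le\Phi(D)-D^+\le\Phi(D)$, and averaging gives $\langle u\Phi(D)\rangle=q\langle\alpha\Phi(D)\rangle+o(1)$. This proves (c). ∎

*Proof of Lemma 2.* The bound on the frequency follows from the spacing of offloads. The system regenerates at restarts. If the time between restarts has finite mean, convergence follows from the renewal-reward theorem.

Otherwise restarts have zero frequency. From $V_n=0$, a run of $T$ slots without arrivals followed by an arrival produces a restart at time $n+T+1$. This has probability $(1-q)^Tq$, so averaging gives $\pi(0)\to0$. Hence $\langle I\rangle\to0$, and Lemma 1(b) gives $\pi(k)\to0$ for every $k$.

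Let $B_n$ indicate that there was no offload in slots $n-T,\dots,n-1$. Then $\alpha_n\le B_n$. By (2), equality holds whenever $V_{n-T}\ge T$, which is true outside a set of slots of zero frequency. Therefore
$$\langle u\rangle/q=\langle B\rangle+o(1)=1-T\langle u\rangle+o(1).$$
So $\langle u\rangle\to p_T=1/(T+1/q)>0$. Lemma 1(a) gives $\iota(p_T)=0$, which forces $\rho>1$. ∎

### C. Proof of Lemma 3

Put $\varepsilon=(1-\rho)^+$. We first record three properties of $w$.

**Lemma 4.** *Assume the hypotheses of Theorem 3, $T\ge1$ and $(\rho-1)T\le b$. Then:*

*(i) $w_k\le C/(1+\varepsilon k)^2$ for $0\le k\le2T$;*

*(ii) $k\le C(1+\varepsilon k)\Psi(k)$ for $k\ge0$;*

*(iii) $\mathbb E\Psi(k+1-\xi_0)=\Psi(k)$ for $k\ge1$.*

*Proof.* Let $m=\sum_jjc_j$. Both $m$ and $\sup_jj^2c_j$ are at most $K$.

(i) We have $w_0=1/(1-q)$, and (4) gives $(1-q)w_k\le(\rho-q)\max_{j<k}w_j$ for $k\ge1$. Hence
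$$w_k\le\frac1{1-q}\Big(1+\frac{(\rho-1)^+}{1-q}\Big)^k.$$
This is at most $C$ for $k\le2T$, and for all $k$ if $\rho\le1$. That settles the case $\varepsilon=0$.

If $\varepsilon>0$, then $\sum_kw_k=1/\varepsilon$. The map $(\partial f)_k=kf_k$ obeys the product rule for convolution. So (4) gives
$$\partial w=w*w*\partial c,\qquad \partial^2w=2\,\partial w*w*\partial c+w*w*\partial^2c .$$
In each convolution, bound one factor by its supremum and the others by their sums. This yields $kw_k\le C/\varepsilon$ and then $k^2w_k\le C/\varepsilon^2$, proving (i).

(ii) Summing (4) over the indices $0,\dots,l$ gives
$$1=\sum_{j\le l}w_j\Big(1-\rho+\sum_{i>l-j}c_i\Big).$$
Summing over $l<k$ gives $k\le(\varepsilon k+m)\Psi(k)$.

(iii) For $k\ge1$,
$$\Psi(k+1)-\mathbb E\Psi(k+1-\xi_0)=(c*w)_k=w_k=\Psi(k+1)-\Psi(k).\qquad∎$$

*Proof of Lemma 3.* If $\iota(p_T)=0$, Lemma 1 gives $\pi(k)\to0$ for all $k$. Since the windows are disjoint, $\langle uH\rangle\le\langle D^+\rangle+\langle\Phi(D)\rangle/q\to0$.

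So assume $\iota(p_T)>0$. Since $p_T\le1/T$, we have $(\rho-1)T\le b$ and $\iota(p_T)\le\varepsilon+b/T$. Put $g=1+\varepsilon T$. Lemmas 1 and 4(i) give
$$\limsup\pi(T-d)\le\Big(\varepsilon+\frac bT\Big)\frac C{g^2}\le\frac C{Tg},\qquad 0\le d\le T/2.\tag{12}$$
Lemma 4(ii) and the inequality $\Phi(d)\le d^+\Psi(d)$ give
$$d^+\le Cg\,\Psi(d),\qquad \Phi(d)\le Cg\,\Psi(d)^2,\qquad d\le T.\tag{13}$$

**Step 1: exceptional offloads.** Consider an offload in slot $n$, and put $s_0=n-T$. By (2) and (7), $T+1\le Y_{s_0}\le V_{s_0}+\Gamma_{s_0}$. That is,
$$D_{s_0}<\Gamma_{s_0}.\tag{14}$$
Call the offload *exceptional* if $\Gamma_{s_0}>T/2$. Such offloads have frequency at most $\mathbb P(\Gamma_0>T/2)\le C/T^2$. Lemma 4(i) gives $H_n\le CT^2$ for every offload. So exceptional offloads contribute at most $C$ to $\limsup\langle uH\rangle$.

**Step 2: comparison with uncontrolled walks.** For every slot $s$ and $0\le i\le T$, define
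$$Z_i^s=D_s+\sum_{l<i}(1-\xi_{s+l}),\qquad M_i^s=\Psi(Z_i^s)\,\mathbf 1\{Z_1^s,\dots,Z_i^s\ge1\},$$
$$F_s=\mathbf 1\{0\le D_s\le T/2,\ D_s<\Gamma_s\}\Big(\sum_{i=0}^TM_i^s+\max_{0\le i\le T}(M_i^s)^2\Big).$$

Take a non-exceptional offload in slot $n$, and a slot $j$ in its window with $D_j\ge1$. Let $s$ be the last slot in $[s_0,j]$ with $D_s\le0$, or let $s=s_0$ if there is none.

In the first case $D_s=0$, because $D$ increases by at most one per slot. In the second case $1\le D_s<\Gamma_s\le T/2$ by (14). Either way, the indicator in $F_s$ equals one.

There is no offload in slots $s,\dots,j-1$. So (1) gives $Z_i^s\ge D_{s+i}\ge1$ for $1\le i\le j-s$. Hence $\Psi(D_j)\le M^s_{j-s}$. Distinct slots $j$ give distinct pairs $(s,j-s)$, so (13) yields
$$H_n\le Cg\sum_{s=n-T}^nF_s.$$
The windows are disjoint, and therefore
$$\limsup\langle uH\rangle\le C+Cg\limsup\langle F\rangle.\tag{15}$$

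**Step 3: the mean of $F_s$.** Fix $0\le d\le T/2$. Condition on $\mathcal F_s$ with $D_s=d$, and also on values of $G_s$ and $S_{s+G_s}$ for which $\Gamma_s>d$. We drop the index $s$.

For $i\le T$ we have $Z_i\le2T$. Lemma 4(i) then gives $M_i\le CZ_i^+\le CT$. For $i\le\min(G+1,T)$ we also have $Z_i\le d+G\le2\Gamma$. For these indices, $M_i\le C\Gamma$ and $M_i^2\le CT\Gamma$.

Suppose $G+1<T$. The increments after index $G+1$ are still i.i.d. under the conditioning. Since $\Psi$ vanishes on the nonpositive integers, Lemma 4(iii) shows that $(M_i)_{G+1\le i\le T}$ is a nonnegative martingale. Its mean is at most $C\Gamma$. Doob's $L^2$ inequality gives, conditionally,
$$\mathbb E\max_{G+1\le i\le T}M_i^2\le4\,\mathbb EM_T^2\le CT\,\mathbb EM_T\le CT\Gamma .$$

In all cases the bracket in $F_s$ has conditional mean at most $CT\Gamma$. Averaging over $G_s$ and $S_{s+G_s}$,
$$\mathbb E[F_s\mid\mathcal F_s]\le CT\,\mathbb E[\Gamma\mathbf 1\{\Gamma>d\}]\qquad\text{on }\{D_s=d\}.\tag{16}$$

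**Step 4: averaging.** The event $\{\Gamma_s>d\}$ is determined by slots $s,\dots,s+d$. So $F_s$ is bounded and $\mathcal F_{s+T+1}$-measurable, and the averaging principle applies. By (12) and (16),
$$\limsup\langle F\rangle\le\frac C{Tg}\cdot T\sum_{d\ge0}\mathbb E[\Gamma\mathbf 1\{\Gamma>d\}]=\frac{C\,\mathbb E\Gamma^2}{g}\le\frac Cg .$$
Substituting into (15) proves the lemma. ∎
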